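\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\bf REAL ROOTS OF RANDOM POLYNOMIALS CLOSE TO $t=1$:}\\[2pt]
{\bf A CRITERION FOR UNIVERSALITY, AND THE EXCHANGEABLE LIMITS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the real roots of a random polynomial with $n$ real coefficients at distance $O(n^{-1})$ from $t=1$. No moments are assumed, and the law of the coefficients may depend on $n$. For i.i.d.\ coefficients we prove that these roots, together with the sign of the polynomial, have the Gaussian limit behind the Aldous--Fyodorov density if and only if the sum of the coefficients, rescaled but not recentred, is asymptotically normal. For the limit without drift the sign is not needed: the parity of the number of roots in symmetric windows decides the matter. For exchangeable coefficients, not all zero with probability tending to one, we identify all subsequential limits and prove convergence of all moments of the root counts in windows whose scaled endpoints avoid $t=1$. This rests on an exponential tail bound for the local number of zeros which is uniform over all exchangeable laws.
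\end{abstract}

\section{Introduction}

Much of the recent work on random polynomials asks how far the statistics of their zeros are independent of the law of the coefficients. For the real roots of
\begin{equation}
f_n(t)=c_0+c_1t+\dots+c_{n-1}t^{n-1}
\end{equation}
the subject goes back to Bloch and P\'olya \cite{BP}, Littlewood and Offord \cite{LO} and Kac \cite{Kac}. Kac found that standard Gaussian coefficients give on average $(\frac2\pi+o(1))\log n$ real roots, and these accumulate at $t=\pm1$. Ibragimov and Maslova \cite{IM} extended the asymptotics to centred laws in the domain of attraction of the normal law, and showed that a fixed nonzero mean removes half of the roots.

Aldous and Fyodorov \cite{AF} described how this loss sets in. Take i.i.d.\ coefficients with unit variance and mean $\mu_n$, where $n\mu_n^2\to\alpha$. Using the local central limit theorem, they argued that the mean density of real roots in the variable $v=n(1-t)$ tends to
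\begin{equation}\label{density}
p_\alpha(v)=\frac{\omega(v)}{\pi}\,e^{-\alpha[h(v)^2+M(v)]/2}
\int_0^\infty q\cosh\bigl(q\sqrt{\alpha M(v)}\bigr)e^{-q^2/2}\,dq ,
\end{equation}
where
\[
\omega(v)=\frac12\sqrt{\frac1{v^2}-\frac1{\sinh^2v}},\qquad
h(v)=\sqrt{\frac{\tanh(v/2)}{v/2}},\qquad
M(v)=h(v)^2\,\frac{\sinh v-v}{\sinh v+v}.
\]
(We have corrected a factor $2$ and the sign of $M$ in the general formula printed in \cite{AF}.)

Universality on this scale has since been proved in several forms. Tao and Vu \cite{TV}, Do, Nguyen and Vu \cite{DNV} and Nguyen and Vu \cite{NV} obtained it, with rates, for independent coefficients with bounded moments of order $2+\eps$. Non-centred coefficients are treated in \cite{Do,DNO}. For a fixed centred law of finite variance, Michelen \cite{Mi} found the limit in distribution of the real roots near $\pm1$. Under the same assumption, Michelen and Yakir \cite{MY} proved convergence of all correlation measures of the complex zeros, and noted that their method covers real zeros as well.

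These results give sufficient conditions, and they rely on independence and on moments. Two questions remain. Exactly when is the limit the Gaussian one? What happens when it is not? We answer the first for arbitrary i.i.d.\ coefficients, taking the sign of the polynomial into account when there is a drift. We answer the second for \emph{exchangeable} coefficients, that is, those whose joint law is invariant under permutations. This class contains every randomly ordered list of real numbers.

\section{Scaling Limits and the Range of Universality}

Throughout, the coefficients are real and their joint law may depend on $n$. We magnify the vicinity of $t=1$ by putting
\[
F_n(z)=f_n(e^{z/n}).
\]
Let $N_n(I)$ be the number of zeros of $F_n$ in a real interval $I$, and $Z_n(R)$ the number of its complex zeros in $|z|\le R$. Both are counted with multiplicity, and both are set to $0$ if $f_n\equiv0$. We put $\sgn0=1$ and write $\Rightarrow$ for convergence in law.

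The Gaussian limit with drift $a\in\R$ is
\[
F^a(z)=\int_0^1e^{zs}\,\bigl(dB(s)+a\,ds\bigr),
\]
where $B$ is a standard Brownian motion. Divide $F^a(v)$ by its standard deviation. The resulting process has mean $ah(v)$, its derivative has standard deviation $\omega(v)$, and its values at $\pm v$ have correlation
\[
\rho(v)=\frac v{\sinh v}.
\]
By the Kac--Rice formula its real zeros have density $(2\pi)^{-1/2}e^{-a^2h^2/2}\,\E|ah'+\omega\zeta|$, with $\zeta$ standard normal. Since $(h'/\omega)^2=M$, this is \eqref{density} with $\alpha=a^2$.

\begin{thm}\label{criterion}
For each $n$ let $c_0,\dots,c_{n-1}$ be i.i.d.\ with an arbitrary law, and let $a\in\R$. The following are equivalent.
\begin{itemize}
\item[(i)] There are constants $b_n>0$ with $(c_0+\dots+c_{n-1})/b_n\Rightarrow\mathcal N(a,1)$.
\item[(ii)] For every $u\in\R$ and all compact intervals $I_1,\dots,I_l$, the vector
\[
(\sgn F_n(u),N_n(I_1),\dots,N_n(I_l))
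\]
converges in law, and with all joint moments, to the corresponding vector for $F^a$.
\item[(iii)] For every $v>0$, $(\sgn F_n(-v),\sgn F_n(v))\Rightarrow(\sgn F^a(-v),\sgn F^a(v))$.
\end{itemize}
When $a=0$ they are also equivalent to
\begin{itemize}
\item[(iv)] For every $v>0$, $\displaystyle\P\bigl(N_n([-v,v])\text{ is odd}\bigr)\to\frac1\pi\arccos\frac v{\sinh v}$.
\end{itemize}
Under these conditions $\E N_n(I)\to\int_Ip_{a^2}(v)\,dv$ for every compact interval $I$.
\end{thm}

To describe the other limits, let the coefficients be exchangeable. Let $b_n>0$ be a constant or a symmetric function of them, and put
\[
x_j=\frac{c_j}{b_n},\qquad \beta_n=\sum_jx_j,\qquad \kappa_n=\sum_jx_j^2\,\delta_{x_j}.
\]
With the weak topology on finite measures, consider the condition
\begin{equation}\label{char}
(\beta_n,\kappa_n)\Rightarrow(\beta,\kappa),\qquad \P\bigl((\beta,\kappa)=(0,0)\bigr)=0 .
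\end{equation}
The limit necessarily has the form $\kappa=\sigma^2\delta_0+\sum_i\theta_i^2\delta_{\theta_i}$. Take a Brownian bridge $B^\circ$ and uniform variables $U_i$ on $[0,1]$, independent of each other and of $(\beta,\kappa)$. Define
\begin{align}
Y(s)&=\beta s+\sigma B^\circ(s)+\sum_i\theta_i\bigl(\one\{U_i\le s\}-s\bigr),\notag\\
F(z)&=\int_0^1e^{zs}\,dY(s)=e^zY(1)-z\int_0^1e^{zs}Y(s)\,ds. \label{F}
\end{align}

\begin{thm}\label{limits}
Let the coefficients be exchangeable.
\begin{itemize}
\item[(a)] Under \eqref{char}, the complex zeros of $F_n$ converge in law to those of $F$. Let $I_1,\dots,I_l$ be compact intervals; if $\P(\beta=0)>0$, assume that $0$ is not an endpoint. Then $(N_n(I_1),\dots,N_n(I_l))$ converges in law, and with all joint moments, to the corresponding vector for $F$. The same holds if the endpoints depend on $n$ and converge to those of the $I_i$.
\item[(b)] Suppose $\P(f_n\equiv0)\to0$. Multiply $f_n$ by an independent fair sign, and take $b_n^2=f_n(1)^2+\sum_jc_j^2$, with $b_n=1$ if $f_n\equiv0$. Then every subsequence has a further subsequence satisfying \eqref{char}. The whole sequence satisfies \eqref{char} if and only if the complex zeros of $F_n$ converge in law.
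\end{itemize}
\end{thm}

The convergence of moments comes from a bound which does not depend on the law at all.

\begin{thm}\label{tail}
For every $R\ge1$ there is a constant $C_R$ such that, for all $n\ge R$, all exchangeable coefficients and all $k\ge1$,
\[
\P\bigl(Z_n(R)\ge k\bigr)\le C_R\,e^{-k/400}.
\]
\end{thm}

We prove the three theorems in reverse order. With $Y_n(s)=\sum_{j<\lfloor ns\rfloor}c_j$, summation by parts gives
\begin{equation}\label{parts}
e^{z/n}F_n(z)=e^zY_n(1)-z\int_0^1e^{zs}Y_n(s)\,ds .
\end{equation}

\subsection*{The tail bound}

Write $\|P\|_r=\max_{|z|\le r}|P(z)|$. We need two tools. The first is an inequality of S\"oze \cite[Lemma 4]{S2}. If $\sum w_i=0$, $\sum w_i^2=1$, and $\pi$ is a uniform permutation of $\{1,\dots,n\}$, then
\begin{equation}\label{soze}
\sup_{y\in\R}\P\Bigl(\Bigl|\sum_iw_i\pi(i)-y\Bigr|\le1\Bigr)\le\frac Cn
\end{equation}
with an absolute constant $C$.

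The second is an elementary inequality of Tur\'an type. If $n\ge2$ and $P(z)=\sum_{j=0}^ny_je^{zj/n}$ has at most $m\le n$ nonzero coefficients, then
\begin{equation}\label{sparse}
\max_j|y_j|\le n^{3m}\|P\|_1 .
\end{equation}
To see this, apply the operator $\prod_i(\frac d{dz}-\frac in)$ to $P$ at $z=0$, where $i$ runs over the indices other than $j$ with $y_i\ne0$. The result has modulus at least $|y_j|n^{-m}$. By Cauchy's estimates it has modulus at most $2^mm!\,\|P\|_1\le n^{2m}\|P\|_1$.

\begin{proof}[Proof of Theorem \ref{tail}]
Condition on the unordered list of coefficients, which we may assume are not all zero. Then $c_j=x_{\pi(j)}$ with $x$ fixed and $\pi$ uniform. Put $S=\sum x_j$ and normalise so that $S^2+\sum x_j^2=1$. The map $z\mapsto e^{z/n}$ is injective on $|z|\le R$, so $Z_n(R)<n$. It is therefore enough to treat integers $k$ with $k_0(R)\le k\le n$, where $k_0(R)$ is large.

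\smallskip
\emph{Many zeros make $F_n$ small.}
The mean and variance of a sample drawn without replacement give $\E Y_n(s)^2\le1$. Hence $\int_0^1|Y_n|\le e^k$ outside an event of probability $e^{-k}$, and then \eqref{parts} gives $\|F_n\|_k\le e^{k+1}(1+ke^k)$. If also $Z_n(R)\ge k$, divide out $k$ zeros and apply the maximum principle to get
\[
\|F_n\|_1\le\Bigl(\frac{2R}{k-R}\Bigr)^k\|F_n\|_k\le k^{-k/2}=:\eps .
\]
Call an arrangement of the $x_j$ \emph{flat} if $\|F_n\|_1\le\eps$. We must bound the probability of being flat, and may assume that some flat arrangement exists. Then $|S|=|F_n(0)|\le\eps$, so
\begin{equation}\label{size}
\sum_j(x_j-S/n)^2\ge\tfrac12,\qquad\max_j|x_j|\ge(2n)^{-1/2}.
\end{equation}

\emph{The case $n>e^k$.}
A flat arrangement has $|\sum_jjx_{\pi(j)}|=n|F_n'(0)|\le n\eps$. By \eqref{soze} and \eqref{size}, this has probability at most $C'(\eps+1/n)\le2C'e^{-k}$.

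\smallskip
\emph{The case $k\le n\le e^k$.}
Put
\[
d=\Bigl\lfloor\frac{k\log k}{100\log n}\Bigr\rfloor,\qquad\eta=n^{-30d}.
\]
For $k\ge e^{100}$ we have $1\le d\le k/100$, $d\ge k\log k/(200\log n)$ and $\eps\le n^{-50d}$.

Let $\mu$ be a median of the $x_j$. We claim that at least $d$ entries are $\ge\mu+\eta$, or at least $d$ entries are $\le\mu-\eta$. Suppose not. In a flat arrangement, replace by $\mu$ every entry at distance less than $\eta$ from $\mu$. At most $2d-2$ entries now differ from $\mu$, and the new exponential sum $F^*$ satisfies $\|F^*\|_1\le\eps+3n\eta\le4n\eta$. The function $(e^{z/n}-1)F^*(z)$ has norm at most $8\eta$. Its coefficients are the successive differences of the new entries, padded by a zero at each end, so at most $4d$ of them are nonzero. By \eqref{sparse} they are at most $8n^{12d}\eta$ in modulus. Summing the differences gives $\max|x_j|\le\eta+8n^{12d+1}\eta\le9n^{-17}$, contrary to \eqref{size}. This proves the claim.

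Replacing $x$ by $-x$ if necessary, fix $d$ \emph{high} entries, each $\ge\mu+\eta$. At least $n/2$ entries are \emph{low}, meaning $\le\mu$. Regard the entries as labelled, and form disjoint groups $\mathcal G_1,\dots,\mathcal G_d$, where $\mathcal G_i$ consists of the $i$th high entry and $\lfloor n/(2d)\rfloor$ low ones. For $g\in\mathcal G_1\times\dots\times\mathcal G_d$, obtain $\pi^g$ from $\pi$ by exchanging the $i$th high entry with $g_i$, for every $i$. Each $\pi^g$ is uniformly distributed.

If $g\ne g'$, the two coefficient vectors differ in at most $3d$ places, and in one of these places a high entry faces a low one. By \eqref{sparse}, the two functions differ by at least $n^{-9d}\eta>2\eps$ in the norm $\|\cdot\|_1$. Thus at most one of the arrangements $\pi^g$ is flat. Averaging over $g$,
\[
\P(\pi\text{ is flat})\le\Bigl(\frac{2d}n\Bigr)^d\le\Bigl(\frac k{50n}\Bigr)^d .
\]
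If $n\le k^2$, then $d\ge k/400$ and the bound is at most $50^{-k/400}$. If $n>k^2$, it is at most $n^{-d/2}\le k^{-k/400}$.
\end{proof}

\subsection*{The exchangeable limits}

\begin{proof}[Proof of Theorem \ref{limits}]
(a) Kallenberg's theorem on exchangeable sums (\cite{K73}; see also \cite[Chapter 16]{K02}) states that $(\beta_n,\kappa_n)\Rightarrow(\beta,\kappa)$ is equivalent to $Y_n/b_n\Rightarrow Y$ in the Skorokhod space $D[0,1]$. Skorokhod convergence implies bounded convergence almost everywhere, and convergence at $s=1$. So \eqref{F} and \eqref{parts} give $F_n/b_n\Rightarrow F$ in the space of entire functions.

We claim that almost surely $F\not\equiv0$ and all real zeros of $F$ are simple, and that $\P(F(v)=0)=0$ for each real $v\ne0$. Condition on $(\beta,\kappa)$. If $\kappa=0$, then $F(z)=\beta(e^z-1)/z$ has no real zeros. Otherwise one of the following applies.
\begin{itemize}
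\item If $\sigma>0$, write $B^\circ(s)$ as $\xi\sin\pi s$ plus an independent process, with $\xi$ a nondegenerate normal variable. Then $F=\xi P+Q$, where $Q$ is independent of $\xi$ and $P(z)=-\sigma z\int_0^1e^{zs}\sin\pi s\,ds$. Put $g=-Q/P$ on $\R\setminus\{0\}$.
\item If $\theta_1\ne0$, put $\xi=U_1$. Then $F(z)=\theta_1e^{z\xi}+Q(z)$ with $Q$ independent of $\xi$. Put $g(v)=v^{-1}\log(-Q(v)/\theta_1)$ on the open set where $v\ne0$ and $Q(v)/\theta_1<0$.
\end{itemize}
In both cases $\xi$ has a density and is independent of the smooth function $g$. A real $v\ne0$ is a zero of $F$ exactly when $g(v)=\xi$, and it is a multiple zero exactly when also $g'(v)=0$. The critical values of $g$ form a null set by Sard's theorem. Finally, $F'(0)$ is a nonconstant affine function of $\xi$, so it is almost surely nonzero. The claim follows.

Hurwitz's theorem now gives the convergence of the complex zeros. Nonreal zeros occur in conjugate pairs, so a simple real zero stays real under a small perturbation which is real on $\R$. Since $F(0)=\beta$, almost surely no endpoint is a zero of $F$. The real counts are therefore almost surely locally constant at $F$, as functions of the entire function and of the endpoints. This gives convergence in law. Theorem \ref{tail} makes every product of counts uniformly integrable, so the moments converge.

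(b) When $f_n\not\equiv0$, the pair $(\beta_n,\kappa_n)$ lies in the compact set of pairs with $\operatorname{supp}\kappa\subset[-1,1]$ and $\beta^2+\kappa(\R)=1$. This gives the subsequential limits.

Suppose that the complex zeros converge in law, and let $F,\tilde F$ come from two subsequential limits. Their zero sets have the same law, so we can couple them to have the same zeros. Both functions have exponential type and are real on $\R$. By Hadamard's theorem $\tilde F=Ce^{bz}F$, with $C$ and $b$ real and possibly random.

Extend $Y$ by $0$ to the left of $[0,1]$ and by $\beta$ to the right, and likewise $\tilde Y$. Then $F(z)=-z\int_\R e^{zs}Y(s)\,ds$ for $\operatorname{Re}z<0$, so $\tilde Y(s)=CY(s-b)$. Hence the final value and the jumps of $\tilde Y$ are $C$ times those of $Y$. If $\sigma$ or $\tilde\sigma$ is positive, the corresponding path is constant on no subinterval of $[0,1]$. This forces $b=0$, and comparing quadratic variations gives $\tilde\sigma=|C|\sigma$. In every case the normalisation gives $C=\pm1$. Both limit laws are invariant under a change of sign of the coefficients, so they coincide. The reverse implication is part of (a).
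\end{proof}

\subsection*{Necessity of the central limit theorem}

The signs of $F_n(-v)$ and $F_n(v)$ are governed, for large $v$, by the two opposite ends of the coefficient sequence. In the Gaussian limit, the indicators that they are positive have covariance $(\pi^{-1}+o(1))ve^{-v}$. We shall show that, as long as the signs are nearly balanced, any jumps in the limit make this covariance strictly larger.

We use two covariance inequalities. \emph{Harris's inequality} says that bounded increasing functions of independent real variables have nonnegative covariance. This property of a random vector passes to increasing images and to weak limits \cite{EPW}. It therefore holds for increasing functions of integrals of positive continuous functions against a L\'evy process.

For the second, let $\Pi$ be a Poisson process whose intensity $\Lambda$ has finite mass $|\Lambda|$. Let $\Phi,\Psi$ be bounded increasing functionals, and put $D_y\Phi(\Pi)=\Phi(\Pi+\delta_y)-\Phi(\Pi)$. The covariance identity of \cite[Chapter 20]{LP} reads
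\[
\Cov(\Phi,\Psi)=\int_0^1\!\!\int\E\bigl[D_y\Phi(\Pi)\,D_y\Psi(\Pi_t)\bigr]\,\Lambda(dy)\,dt .
\]
Here $\Pi_t$ keeps each point of $\Pi$ with probability $t$ and adds an independent Poisson process of intensity $(1-t)\Lambda$. Retaining only the event that $\Pi$ and $\Pi_t$ are both empty, we get
\begin{equation}\label{poisson}
\Cov(\Phi,\Psi)\ge e^{-2|\Lambda|}\int D_y\Phi(\emptyset)\,D_y\Psi(\emptyset)\,\Lambda(dy).
\end{equation}

We also recall that standard normal variables $\zeta_1,\zeta_2$ with correlation $\rho\ge0$ satisfy
\begin{equation}\label{gauss}
\Cov\bigl(\one\{\zeta_1+x\ge0\},\one\{\zeta_2+y\ge0\}\bigr)
=\frac1{2\pi}\int_0^\rho\exp\Bigl(-\frac{x^2-2txy+y^2}{2(1-t^2)}\Bigr)\frac{dt}{\sqrt{1-t^2}} .
\end{equation}
Lastly, an infinitely divisible variable $W$ with L\'evy measure $\nu_W$ satisfies the concentration bound \cite[Chapter III]{Pe}
\begin{equation}\label{conc}
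\sup_y\P(|W-y|\le\ell)\le C\,\nu_W(\{|x|>\ell\})^{-1/2}.
\end{equation}

\begin{lem}\label{rigid}
Let $L$ be a L\'evy process with Gaussian coefficient $\sigma\ge0$ and L\'evy measure $\nu\ne0$. Assume that $\sigma>0$ or that $\nu$ is infinite. Put
\[
X=\int_0^1e^{-vs}dL(s),\quad\tilde X=\int_0^1e^{-v(1-s)}dL(s),\quad G=\one\{X\ge0\},\quad H=\one\{\tilde X\ge0\}.
\]
If $\E G\to\frac12$ along a sequence $v\to\infty$, then along that sequence
\[
\liminf\frac{\Cov(G,H)}{ve^{-v}}>\frac1\pi .
\]
\end{lem}

\begin{proof}
The variables $X$ and $\tilde X$ have the same law. It has no atoms, because of the Gaussian component or by \eqref{conc}. We may therefore replace $L$ by $-L$, and assume that $\nu([\theta,\infty))>0$ for some $\theta>0$.

Write $L=\sigma B+J$, where $J$ has no Gaussian part. We first note that
\begin{equation}\label{smallJ}
\sqrt v\int_0^1e^{-vs}\,dJ(s)\to0\quad\text{in probability}.
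\end{equation}
Indeed, the compensated jumps of size at most $\delta$ contribute a variance of at most $\frac12\int_{|x|\le\delta}x^2\nu(dx)$, which is small with $\delta$. What remains is a drift and finitely many jumps, whose contribution tends to zero almost surely. The same argument applies to any L\'evy process without Gaussian part.

\smallskip
\emph{Splitting the jumps.}
Choose a measure $\nu_1\le\nu$ carried by $[\theta,\infty)$, of mass $\lambda\in(0,\frac1{20}]$. Let $\nu_2$ be the restriction of $\nu-\nu_1$ to $\{|x|>T\}$, with $T$ so large that its mass is at most $\frac1{20}$. Then $L=L_0+L_1+L_2$ with independent terms, where $L_1,L_2$ are compound Poisson with L\'evy measures $\nu_1,\nu_2$. The process $L_0$ has bounded jumps and L\'evy measure $\nu_0=\nu-\nu_1-\nu_2$. Write $X=X_0+X_1+X_2$ accordingly. Since $\P(X\ne X_0)\le\frac1{10}$, each sign of $X_0$ has probability at least $\frac25-o(1)$.

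\smallskip
\emph{A lower bound for small intervals.}
Put
\[
W=\int_0^\infty e^{-vs}\,dL_0(s)=X_0+e^{-v}W',
\]
where $W'$ has the law of $W$, and $\E W^2=O(1/v)$. Splitting the integral at an arbitrary time shows that $W$ is self-decomposable. A nondegenerate self-decomposable law has a unimodal density, by Yamazato's theorem (\cite{Ya}; see \cite[Theorems 27.13 and 53.1]{Sa}).

By \eqref{smallJ} for $L_0$, we can choose $r=r(v)$ with $\P(|W|>r)\le\frac1{10}$ and
\begin{equation}\label{r}
r=O(v^{-1/2}),\qquad r=o(v^{-1/2})\ \text{ if }\sigma=0 .
\end{equation}
Also $\P(|W|\le e^{-v/4})\to0$. For $\sigma>0$ this follows from the Gaussian component, whose variance is $\sigma^2/(2v)$. For infinite $\nu$ it follows from \eqref{conc}, because
\[
\nu_W(\{|x|>e^{-v/4}\})\ge\tfrac18\,\nu_0(\{|x|>e^{-v/8}\})\to\infty .
\]
For large $v$, each of the intervals $[-r,-e^{-v/4})$ and $(e^{-v/4},r]$ therefore contains $W$ with probability at least $\frac14$. The density of $W$ is at least $1/(4r)$ somewhere in each of them. By unimodality it is at least $1/(4r)$ on all of $[-e^{-v/4},e^{-v/4}]$.

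Let $\ell=\theta e^{-vs}$ with $\frac13\le s\le\frac23$. For large $v$, uniformly in $s$, Chebyshev's inequality gives
\begin{align}
\P(-\ell\le X_0<0)&\ge\P\bigl(-\tfrac{2\ell}3\le W\le-\tfrac\ell3\bigr)-\P\bigl(e^{-v}|W'|\ge\tfrac\ell3\bigr)\notag\\
&\ge\frac\ell{12r}-O\bigl(e^{-2v/3}/v\bigr)\ge\frac\ell{13r}. \label{interval}
\end{align}

\emph{The covariance due to the jumps.}
Let $\Pi$ be the Poisson process of the times and sizes of the jumps of $L_1$ on $[0,1]$. The functionals $\Phi=\E[G\mid\Pi]$ and $\Psi=\E[H\mid\Pi]$ are increasing. With probability at least $\frac{19}{20}$, $L_2$ has no jump on $[0,1]$. So for $\frac13\le s\le\frac23$ and $x\ge\theta$, \eqref{interval} and time reversal give
\[
D_{(s,x)}\Phi(\emptyset)\ge\frac{\theta e^{-vs}}{14r},\qquad
D_{(s,x)}\Psi(\emptyset)\ge\frac{\theta e^{-v(1-s)}}{14r}.
\]
By \eqref{poisson}, there is $c>0$ independent of $v$ such that
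\begin{equation}\label{jumpcov}
\Cov(\Phi,\Psi)\ge c\,e^{-v}/r^2 .
\end{equation}

\emph{Conclusion.}
Conditioning twice,
\[
\Cov(G,H)=\E\Cov(G,H\mid J,\Pi)+\E\Cov\bigl(\E[G\mid J,\Pi],\E[H\mid J,\Pi]\bigm|\Pi\bigr)+\Cov(\Phi,\Psi).
\]
The middle term is nonnegative, by Harris's inequality for the L\'evy process $J-L_1$.

If $\sigma=0$, the first term vanishes, and \eqref{r} and \eqref{jumpcov} show that $\Cov(G,H)/(ve^{-v})\to\infty$.

If $\sigma>0$, the conditional covariance in the first term is given by \eqref{gauss} with $\rho=\rho(v)\sim2ve^{-v}$. The shifts $x,y$ tend to zero in probability by \eqref{smallJ}. So the first term is $(\pi^{-1}+o(1))ve^{-v}$. By \eqref{r} and \eqref{jumpcov}, the last term adds at least $c've^{-v}$ with $c'>0$.
\end{proof}

We return to i.i.d.\ coefficients, and put $G_n=\one\{F_n(-v)\ge0\}$ and $H_n=\one\{F_n(v)\ge0\}$. Reversing the order of the coefficients interchanges $G_n$ and $H_n$. We shall see that each of (iii) and (iv) implies that, as $v\to\infty$ outside a countable set,
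\begin{equation}\label{star}
\limsup_n\Cov(G_n,H_n)\le\bigl(\tfrac1\pi+o(1)\bigr)ve^{-v},\qquad
\limsup_n\bigl|\E G_n-\tfrac12\bigr|=o(1).
\end{equation}
The next lemma excludes the possibility that a few coefficients dominate all the others.

\begin{lem}\label{giants}
Let the coefficients be i.i.d.\ and satisfy \eqref{star}. Then no subsequence admits thresholds $T_n>0$ such that
\[
n\P(\pm c_0>T_n)\to\lambda_\pm,\qquad0<\lambda:=\lambda_++\lambda_-<\infty,
\]
and $T_n^{-1}\max_m|\sum_{j\le m}c_j\one\{|c_j|\le T_n\}|\to0$ in probability.
\end{lem}

\begin{proof}
Suppose such thresholds exist, and fix $v$. Call $c_j$ large if $|c_j|>T_n$. By \eqref{parts}, the other coefficients contribute $o(T_n)$ in probability to $F_n(\pm v)$, and their maximum modulus is also $o(T_n)$. Let
\[
A_n=\P(G_n=0\mid\text{no coefficient is large}).
\]
The same number is obtained with $H_n$ in place of $G_n$.

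Given the set $\mathcal S=\{j:c_j>T_n\}$, the coefficients are independent. Harris's inequality gives $\Cov(G_n,H_n)\ge\Cov(\Phi,\Psi)$ for the increasing functionals $\Phi=\E[G_n\mid\mathcal S]$ and $\Psi=\E[H_n\mid\mathcal S]$.

Given $\mathcal S=\emptyset$, no coefficient is large with probability $e^{-\lambda_-}+o(1)$. On that event, raising any one $c_j$ above $T_n$ makes $F_n(\pm v)$ positive, except with probability $o(1)$. Thus, uniformly in $j$,
\[
\Phi(\{j\})-\Phi(\emptyset)\ge e^{-\lambda_-}A_n-o(1),
\]
and likewise for $\Psi$. The set $\mathcal S$ has the law of the support of a Poisson process on $\{0,\dots,n-1\}$ of total intensity $\lambda_++o(1)$. Hence \eqref{poisson}, and the same argument for the large negative coefficients, give
\[
\Cov(G_n,H_n)\ge e^{-2\lambda}\max\bigl\{\lambda_+A_n^2,\ \lambda_-(1-A_n)^2\bigr\}-o(1).
\]
If both $\lambda_\pm$ are positive, the maximum is bounded below independently of $v$. If $\lambda_-=0$, then $\P(G_n=0)\le A_n+o(1)$, so \eqref{star} gives $\liminf A_n\ge\frac13$ for large $v$, and the maximum is again bounded below. The case $\lambda_+=0$ is symmetric. Each case contradicts the first bound in \eqref{star}.
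\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
Assume (i), and put $x_j=c_j/b_n$. The classical criterion for normal convergence gives $\max_j|x_j|\to0$ and $\sum_jx_j^2\to1$ in probability. So \eqref{char} holds with $\beta\sim\mathcal N(a,1)$ and $\kappa=\delta_0$, and $Y$ is a Brownian motion with drift $a$. Theorem \ref{limits}(a) and its proof give (ii), since $F^a(u)\ne0$ almost surely. They also give the limit of $\E N_n(I)$.

Condition (ii) implies (iii): apply it to $u=-v$, the interval $[-v,v]$ and the one-point intervals $\{\pm v\}$. When $a=0$ it implies (iv), because $F^0(-v)$ and $F^0(v)$ have opposite signs with probability $\frac1\pi\arccos\rho(v)$. It remains to deduce (i) from either (iii) or (iv).

\smallskip
\emph{Step 1: \eqref{star} holds.}
Under (iii) this follows from \eqref{gauss} and $h(v)\to0$. Under (iv), discard the countably many $v$ for which, for some $n$, the event $\{f_n\not\equiv0,\ F_n(v)F_n(-v)=0\}$ has positive probability. For the remaining $v$, the count $N_n([-v,v])$ is almost surely odd exactly when $G_n\ne H_n$. Therefore
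\begin{equation}\label{parity}
(2\E G_n-1)^2+4\Cov(G_n,H_n)=1-2\P(G_n\ne H_n)\to\frac2\pi\arcsin\rho(v).
\end{equation}
Both terms on the left are nonnegative, the second by Harris's inequality. This gives \eqref{star}.

\smallskip
\emph{Step 2: normalisation.}
We have $n\P(c_0\ne0)>1$ for all large $n$. Otherwise, pass to a subsequence on which this quantity is at most $1$ and both $n\P(\pm c_0>0)$ converge. If both limits are $0$, then $\E G_n\to1$, contrary to \eqref{star}. If not, thresholds with $n\P(0<|c_0|\le T_n)\to0$ contradict Lemma \ref{giants}.

Let $\tau(x)=\max(-1,\min(1,x))$. By continuity we can now choose $b_n>0$ with
\begin{equation}\label{norm}
n\E\bigl[\tau(c_0/b_n)^2\bigr]+n\bigl|\E\tau(c_0/b_n)\bigr|=1 .
\end{equation}
Replace $c_j$ by $c_j/b_n$. Any subsequence has a further subsequence along which $n\E\tau(c_0)\to\gamma$ and
\[
n\tau(x)^2\,\P(c_0\in dx)\to\sigma^2\delta_0+\tau(x)^2\nu(dx)+\lambda_+\delta_{+\infty}+\lambda_-\delta_{-\infty}
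\]
weakly on $[-\infty,\infty]$, where $\nu$ is a L\'evy measure. We work along this subsequence.

Let $L$ be the L\'evy process with Gaussian coefficient $\sigma$, L\'evy measure $\nu$, and drift $\gamma-\lambda_++\lambda_-$ relative to the truncation $\tau$. Let $L^T$ be $L$ with the jumps of modulus greater than $T$ deleted. Whenever $\nu(\{\pm T\})=0$, the partial sums of $c_j\one\{|c_j|\le T\}$ converge in $D[0,1]$ to $L^T$, by the standard limit theorem for i.i.d.\ arrays \cite[Chapters 15 and 16]{K02}.

\smallskip
\emph{Step 3: degenerate limits.}
As $T\to\infty$, $\sup_{[0,1]}|L^T|/T\to0$ in probability. If $\lambda_++\lambda_->0$, then letting $T_n\to\infty$ slowly enough contradicts Lemma \ref{giants}. So $\lambda_\pm=0$, and $Y_n\Rightarrow L$. By \eqref{norm},
\begin{equation}\label{norm2}
\sigma^2+\int\tau^2\,d\nu+|\gamma|=1 .
\end{equation}
In the notation of Lemma \ref{rigid}, \eqref{parts} gives $(F_n(-v),e^{-v}F_n(v))\Rightarrow(X,\tilde X)$.

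Suppose that $\sigma=0$ and $\nu$ is finite. Then $L(s)$ is $\gamma_0s$ plus a compound Poisson process. If $\gamma_0\ne0$, then $vX\to\gamma_0$ almost surely, which contradicts the second bound in \eqref{star}. If $\gamma_0=0$, then $\nu\ne0$ by \eqref{norm2}, and $L^T$ vanishes on $[0,1]$ with probability tending to $1$ as $T\to0$. Letting $T_n\to0$ slowly enough then contradicts Lemma \ref{giants}.

\smallskip
\emph{Step 4: identification.}
Thus $\sigma>0$ or $\nu$ is infinite. Then $X$ and $\tilde X$ have no atoms, so the bounds \eqref{star} pass to $G$ and $H$. Lemma \ref{rigid} forces $\nu=0$. Hence $L(s)=\sigma(B(s)+a's)$ with $\sigma>0$, and $\E G=\P(\zeta+a'h(v)\ge0)$.

Under (iii) this gives $a'=a$. Under (iv), \eqref{parity} shows that $\E G-\frac12$ is exponentially small in $v$, whereas $h(v)\sim\sqrt{2/v}$. So $a'=0=a$. Now \eqref{norm2} reads $\sigma^2+|a|\sigma=1$, and $\sigma$ does not depend on the subsequence. Therefore (i) holds along the whole sequence, with the constants $\sigma b_n$.
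\end{proof}

Let us indicate what is borrowed. The passage from a functional limit to real zeros through Hurwitz's theorem follows Iksanov, Kabluchko and Marynych \cite{IKM}, who treated trigonometric polynomials, including stable limits; see also \cite{Mi,KKM}. Complex zeros of $f_n$ with coefficients attracted to a stable law were studied by Ibragimov and Zeitouni \cite{IZ}. Michelen and Yakir \cite{MY} also upgrade convergence in law by a small-ball estimate, but theirs needs independence and has constants depending on the law. For exchangeable coefficients, S\"oze \cite{S2} proved the bound $O(\log n)$ for the expected number of nonzero real roots. The idea of combining Tur\'an's lemma with a symmetry of the coefficient law appears in \cite{S1}. We are not aware of earlier versions of Theorem \ref{tail}, of Theorem \ref{limits} in this generality, or of the necessity part of Theorem \ref{criterion}.

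\section{Examples, Discussion and Perspectives}

Consider first $c_j=\xi_j+\mu_n$, where the $\xi_j$ are i.i.d.\ with a fixed nondegenerate law. Condition (i) says that this law lies in the domain of attraction of the normal law, with norming constants $b_n$, and that $n(\E\xi_0+\mu_n)/b_n\to a$. For a centred law of unit variance, $b_n=\sqrt n$. Since $p_\alpha$ is even and moving endpoints are allowed, the expected number of roots in $[1-x_2/n,1-x_1/n]$ then tends to $\int_{x_1}^{x_2}p_\alpha$. This is the statement of \cite{AF}. For $\mu_n=0$, the parity law (iv) holds exactly when $\xi_0$ is centred and attracted to the normal law.

If instead $\xi_0$ is symmetric and attracted to a stable law of index less than $2$, and $\mu_n=0$, then Theorem \ref{limits} applies with $Y$ a stable process. All moments of the local root counts still converge. By Theorem \ref{criterion}, the limiting process of real roots differs from that of $F^0$.

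When the law depends on $n$, a fixed variance does not ensure universality. Take $c_j=\zeta_j+\sqrt n\,\epsilon_j$, with $\zeta_j$ standard normal and $\epsilon_j$ an independent variable equal to $\pm1$ with probability $1/(2n)$ each and to $0$ otherwise. These coefficients have mean $0$ and variance $2$. Condition (i) fails, and hence so does (iv).

For a dependent example, choose uniformly a polynomial with coefficients $\pm1$ and prescribed value $f_n(1)=s_n$, where $s_n/\sqrt n\to\beta$. The limit is
\[
F(z)=\beta\,\frac{e^z-1}z+\int_0^1e^{zs}\,dB^\circ(s).
\]
If $\beta=0$, it has a simple zero at the origin, so with probability tending to one $f_n$ has a real root at distance $o(1/n)$ from $1$. In general, the real zeros of $F$ are the points where a centred Gaussian process of variance $\frac v2\coth\frac v2-1$ takes the value $\beta$. This variance vanishes at $v=0$ and grows like $|v|/2$. The density \eqref{density} is the average of these models over $\beta\sim\mathcal N(a,1)$. This offers an interpretation of the double peak observed in \cite{AF}: a level far from zero is unlikely to be reached until $|v|$ is large.

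We close with some limitations and questions. Our results concern $t=1$. They transfer to $t=-1$ whenever the coefficients $(-1)^jc_j$ satisfy the hypotheses, for instance for symmetric i.i.d.\ laws. Unlike \cite{DNV,NV}, they give no rates, and they do not cover independent coefficients with different laws.

The necessity part of Theorem \ref{criterion} uses the parity of the root count, and for $a\ne0$ also the sign of the polynomial. We do not know whether the sign can be dispensed with when $a\ne0$, or whether convergence of the mean density alone implies (i). For exchangeable coefficients, Theorem \ref{limits}(b) recovers the limiting parameters from the complex zeros. It would be interesting to know whether the real zeros suffice there too; Harris's inequality is not available in that setting.

\end{document}
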